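# When Do Chaotic Measurements Look Independent?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Logistic sensing matrix is filled with every $d$-th value of one chaotic orbit, and its entries are usually treated as independent. We ask when one vector of $M$ noisy measurements can expose this approximation. Fix $d$, draw the initial state from the invariant density, and let the signal have $s\le M/2$ nonzero entries of comparable size. Let $\sigma\le1$ be the relative noise level. If no two nonzero entries are adjacent and $\sigma\ge(1+\varepsilon)2^{-sd}$, the measurements are within $O(\sqrt{M\Lambda})$ in total variation of those of an i.i.d. matrix. Here $\Lambda$ is an explicit function of the signal, of order $s^{1-2^d}$ for positive signals. Conversely, the distance tends to one if $M\Lambda\to\infty$. It also tends to one if $s\to\infty$, $M/s^2\to\infty$ and $\sigma\le(1-\varepsilon)2^{-sd}$. A weaker upper bound allows adjacent entries, provided a fixed fraction of the entries is isolated.**

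***Index Terms*—Compressive Sensing, Logistic Map, Total Variation, Channel Resolvability, Secrecy.**

## I. INTRODUCTION

Compressive sensing recovers a sparse vector $v\in\mathbb R^N$ from $M<N$ measurements $\Phi v$, and matrices with i.i.d. entries are its reference model [6]. Yu, Barbot, Zheng and Sun [14] proposed to read the matrix from one orbit of the Logistic map $z\mapsto4z(1-z)$. With initial state $1-2z_0=\cos2\pi\theta$, sampling distance $d$ and $b=2^d$, their matrix is

$$\Phi_{nj}=\sqrt{2/M}\,x_{n+Mj},\qquad x_k=\cos(2\pi b^k\theta),\tag{1}$$

where $0\le n<M$ and $0\le j<N$. They showed that mixed moments of $x_k$ and $x_{k+1}$ factor when both exponents are below $b$, and then treated the entries as approximately i.i.d.

The entries are of course dependent, since $x_{k+1}$ is a polynomial in $x_k$. An observer of the measurements, however, sees only noisy sums of entries. Can such an observer tell the difference?

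*Definition 1.1:* Let $\theta$ be uniform on $[0,1)$, so that $z_0$ has the invariant density. Let $v$ have $s\le M/2$ nonzero entries, whose moduli differ by a factor of at most $K$. Put $a_j=\sqrt2\,v_j/\|v\|_2$. For $0\le\sigma\le1$ and independent standard Gaussians $\xi_n$, the normalized measurements are

$$Y_n=\sum_ja_jx_{n+Mj}+\sigma\xi_n,\qquad0\le n<M.\tag{2}$$

Let $P$ be their law. Let $Q=q^{\otimes M}$ be the law obtained when the $x_k$ are replaced by i.i.d. variables with the same arcsine marginal. We write $D=\sup_A|P(A)-Q(A)|$. The signal is *separated* if its support contains no two consecutive indices.

The answer involves the power sums $S_r=\sum_ja_j^r$ through

$$\Lambda=S_{b+1}^2+S_{b+3}^2+\dots+S_{2b-1}^2+S_{2b}^2.\tag{3}$$

For fixed $d$, $K$ and $\varepsilon$ we prove the following.

- For separated signals, $D=O(\sqrt{M\Lambda})$ whenever $\sigma\ge(1+\varepsilon)2^{-sd}$.
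- For every support, $D\ge1-O(1/(M\Lambda))$.
- For every support, if $s$ and $M/s$ are large, then $D$ is exponentially close to $1$ whenever $\sigma\le(1-\varepsilon)2^{-sdM/(M-s)}$.

The sampling distance thus has two roles. It supplies $sd$ bits of apparent randomness per measurement, and it determines the number $1/\Lambda$ of measurements that pass as independent.

Several lines of work are close to this question. Rachlin and Baron [11] studied the secrecy of compressive measurements. Bianchi et al. [3] showed that a one-time Gaussian matrix reveals only the signal energy, and Cambareri et al. [5] gave an asymptotic version for sub-Gaussian entries. These statistical guarantees assume independent entries, whereas chaotic schemes such as [15] use (1) with $z_0$ as the key. Aistleitner et al. [1] proved that the limiting cumulants of the scalar sum $\sum_kx_k$ first differ from the independent ones at order $b+1$. Andreyev et al. [2] related a noise threshold for separating chaotic signals to their information rate, and Hen and Merhav [9] bounded the threshold for estimating one orbit. Those results concern estimation and do not give indistinguishability. High-dimensional entropic central limit theorems such as [4], [7] require regular densities, while each column of (1) lies on a curve. To our knowledge, no upper bound on $D$ was known.

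Our proof borrows the truncated second moment argument of channel resolvability [8], [13], where the codewords are independent. The scale $2^{-s}$ for signed sums is familiar from number partitioning [10]. The main new step is to run such an argument on the tree of chaotic preimages, at the exact critical rate, and to combine it with a two-step expansion that identifies $\Lambda$.

Section II collects statistical properties of the measurements. Section III proves the upper bound and Section IV the two lower bounds. Section V treats adjacent entries and secrecy, and Section VI concludes.

## II. STATISTICAL PROPERTIES OF THE MEASUREMENTS

Fix $d$, $K$ and $\varepsilon\in(0,1)$. The positive constants $c,C$ depend only on these and may change from line to line. "Large $s$" means $s\ge C$. Sums and products over $j$ run over the support. We have $\sum a_j^2=2$ and $c\le\sqrt s\,|a_j|\le C$, hence

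$$cs^{2-2b}\le\Lambda\le Cs^{1-b}.\tag{4}$$

We will use repeatedly that adding independent noise cannot increase total variation.

### A. Independent columns

The base-$b$ digits $\omega_0,\omega_1,\dots$ of $\theta$ are i.i.d. uniform. Up to scale, column $j$ is $(\cos b^n\alpha_j)_{n<M}$, with $\alpha_j=2\pi\cdot0.\omega_{Mj}\omega_{Mj+1}\dots$. In the *free model* the $\alpha_j$ are instead independent and uniform. There we put

$$X_n=\sum_ja_j\cos b^n\alpha_j,\qquad Y_n=X_n+\sigma\xi_n,\qquad n\ge0.$$

This sequence is stationary with marginal density $q$. Its *state* at time $n$ is $\alpha^{(n)}=(b^n\alpha_j\bmod2\pi)_j$. Let $P'$ be the law of its first $M$ terms.

*Lemma 2.1:* For a separated signal, $P$ and $P'$ are within $C\sqrt s\,b^{-M}/\sigma$ in total variation. For any support, their marginals on the first $\lfloor M/2\rfloor$ coordinates are within $C\sqrt s\,b^{-M/2}/\sigma$.

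*Proof:* Keep the first $2M$ digits of each $\alpha_j$, or the first $M$ digits for the second claim, and replace the others by fresh digits. The angles become independent. The relevant noiseless vector moves by at most $C\sqrt s\,b^{-M}$, respectively $C\sqrt s\,b^{-M/2}$, in Euclidean norm. A shift of length $u$ changes the law of the noise by at most $u/\sigma$. ∎

### B. Conditional characteristic functions

Let $\alpha$ be a uniform angle and $\beta=b\alpha\bmod2\pi$. Conditioning on $\beta$ removes all harmonics that are not multiples of $b$. In terms of Bessel functions,

$$\chi(z,\beta):=E[e^{\mathrm iz\cos\alpha}\mid\beta]=J_0(z)+2\sum_{m\ge1}\mathrm i^{bm}J_{bm}(z)\cos m\beta.$$

Put $\mathcal E=\{b,b+2,\dots,2b-2\}$. For small complex $z$ we can write $\chi=J_0(z)(1+\psi(z,\beta))$, where

$$\psi(z,\beta)=\cos\beta\sum_{r\in\mathcal E}w_r(\mathrm iz)^r+O(|z|^{2b})\tag{5}$$

with real constants $w_r$. Every Taylor coefficient of $\psi$ has mean zero in $\beta$. Moreover $|\psi|\le C|z|^b$ and $|\partial_z\psi|\le C|z|^{b-1}$.

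The next lemma controls high frequencies over several time steps. It is uniform in $t_1,\dots,t_{\ell-1}$.

*Lemma 2.2:* For $\ell\ge1$, $t\in\mathbb R^\ell$ with $t_0\ne0$, and $W\in\{1,\cos\alpha\}$,

$$E\Big|E\big[We^{\mathrm i\sum_{n<\ell}t_n\cos b^n\alpha}\,\big|\,b^\ell\alpha\bmod2\pi\big]\Big|^2\le b^{-\ell}+C^\ell|t_0|^{-1/(2\ell)}.$$

*Proof:* With $\delta_k=2\pi k/b^\ell$, the left side equals

$$b^{-\ell}\sum_{k=0}^{b^\ell-1}E\big[W(\alpha)W(\alpha+\delta_k)e^{\mathrm if_k(\alpha)}\big],$$

where $f_k(\alpha)=\sum_nt_n[\cos b^n\alpha-\cos b^n(\alpha+\delta_k)]$. The term $k=0$ contributes at most $b^{-\ell}$.

For $k\ne0$, the first harmonic of $f=f_k$ has amplitude $\lambda=2|t_0|\sin(\pi k/b^\ell)\ge4|t_0|b^{-\ell}$. The operator

$$\mathcal L=\prod_{n=1}^{\ell-1}\frac{\partial^2+b^{2n}}{b^{2n}-1}$$

preserves this harmonic and annihilates the others, so $(\mathcal Lf')^2+(\mathcal Lf'')^2=\lambda^2$. The coefficients of $\mathcal L$ have bounded absolute sum. Hence $\max_{1\le m\le2\ell}|f^{(m)}|>c\lambda$ everywhere.

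The zeros of $f''$ and of the functions $f^{(m)}\pm c\lambda$ cut the circle into at most $C\ell b^\ell$ arcs. On each arc $f'$ is monotone and $|f^{(m)}|\ge c\lambda$ for one fixed $m\le2\ell$. On such an arc, van der Corput's lemma [12, Ch. VIII, §1.2] gives

$$\Big|\int we^{\mathrm if}\Big|\le5\cdot2^m(c\lambda)^{-1/m}\Big(\sup|w|+\int|w'|\Big).$$

Summing over the arcs proves the claim if $c\lambda\ge1$. Otherwise the trivial bound on the integral suffices. ∎

For real $u$, the case $\ell=1$ of this computation gives

$$A(u):=E|\chi(u,\beta)|^2=\frac1b\sum_{k=0}^{b-1}J_0\Big(2u\sin\frac{\pi k}b\Big)\le\frac1b+C|u|^{-1/2}.$$

Also $A(u)=1-u^2/2+O(u^4)$, and $A(u)<1$ for $u\ne0$. Therefore $J_0(u)^2\le A(u)\le e^{-c\min(u^2,1)}$.

From now on put $\rho=s^{1/4}$, $R=s^{1/8}$ and $\eta=b^{-s/2}$. For large $s$ and $\sigma\ge\eta$,

$$\int_{|t|\ge\rho}e^{-\sigma^2t^2}\max_l\prod_{j\ne l}A(a_jt)\,dt\le Ce^{-c\sqrt s}.\tag{6}$$

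Indeed, the product is at most $e^{-c\sqrt s}$ for $\rho\le|t|\le s^{5/2}$. For larger $|t|$ it is at most $(1/b+C/s)^{s-1}\le Cb^{-s}$. Using also $|J_0(u)|\le|u|^{-1/2}$, we get for $m\le4b$

$$\int_{|t|\ge\rho}|t|^m\max_l\prod_{j\ne l}|J_0(a_jt)|\,dt\le Ce^{-c\sqrt s}.\tag{7}$$

### C. Densities

Let $s$ be large. Put $\tau^2=1+\sigma^2$, let $\varphi$ be the $N(0,\tau^2)$ density, and write $\hat g(t)=\int e^{\mathrm ity}g(y)\,dy$.

*Lemma 2.3:* Let $g$ be a random function with entire Fourier transform, and let $m\le4b$. Suppose that

$$(E|\hat g(t)|^2)^{1/2}\le B(1+|t|)^m|e^{-\tau^2t^2/2}|\quad\text{for complex }|t|\le2\rho.$$

Then $g^{\rm lo}(y)=\frac1{2\pi}\int_{-\rho}^\rho\hat g(t)e^{-\mathrm ity}dt$ satisfies

$$(E|g^{\rm lo}(y)|^2)^{1/2}\le CB(1+|y|)^m\varphi(y)\qquad(|y|\le R).$$

If also $\int_{|t|\ge\rho}E|\hat g|^2\le Ce^{-c\sqrt s}$, then

$$E\int_{|y|\le R}g^2/\varphi\le CB^2+Ce^{-c\sqrt s}.$$

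*Proof:* Move the path of integration to $t=u-\mathrm iy/\tau^2$, $|u|\le\rho$. There $|e^{-\tau^2t^2/2-\mathrm ity}|=e^{-\tau^2u^2/2-y^2/(2\tau^2)}$. The vertical sides contribute at most $CB\rho^mRe^{-\rho^2/2}\le CB\varphi(y)$. Minkowski's inequality gives the first claim. The second follows from Plancherel's identity for $g-g^{\rm lo}$, since $1/\varphi\le Ce^{s^{1/4}}$ on $[-R,R]$. ∎

Now $\hat q(t)=e^{-\sigma^2t^2/2}\prod_jJ_0(a_jt)$, and $\log J_0(z)=-z^2/4+O(|z|^4)$. Thus

$$\hat q(t)=e^{-\tau^2t^2/2}\big(1+O(|t|^4/s)\big)\qquad(|t|\le2\rho).\tag{8}$$

The first part of Lemma 2.3, together with (7), gives for $|y|\le R$ and $r\le2b$

$$|q-\varphi|\le Cs^{-1}(1+|y|)^4\varphi,\qquad|q^{(r)}|\le C(1+|y|)^r\varphi.\tag{9}$$

In particular $q$ and $\varphi$ are comparable on $[-R,R]$. We also have

$$\sup|q-\varphi|\le C/s,\qquad\|q^{(r)}\|_1\le C\quad(r\le3).\tag{10}$$

The first bound follows from (7), (8) and Fourier inversion. For the second, $|J_0'(u)|\le|u|/2$ gives $|\hat q'(t)|\le C|t|\max_l\prod_{j\ne l}|J_0(a_jt)|$. So $t^r\hat q$ and its derivative are bounded in $L^2$, which bounds $\|q^{(r)}\|_1$. Finally, $q$ has uniformly sub-Gaussian tails by Hoeffding's inequality.

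## III. INDISTINGUISHABILITY OF THE MEASUREMENTS

*Theorem 3.1:* In the setting of Definition 1.1, if $v$ is separated and $(1+\varepsilon)2^{-sd}\le\sigma\le1$, then

$$D\le C\sqrt{M\Lambda}.$$

*Remark 3.2:* Given the state at time $1$, each orbit has $b$ preimages, so $X_0$ takes at most $b^s$ values. The theorem says that these values suffice to imitate a continuous variable at every resolution coarser than $(1+\varepsilon)b^{-s}$.

Three lemmas about the free model precede the proof, and in them $s$ is large. The first shows that the finest scales carry almost no information. Let $Y_n^*$ be $Y_n$ plus independent Gaussian noise that raises its noise level to $\sigma_*=\max(\sigma,\eta)$.

*Lemma 3.3:* Let $\sigma\ge(1+\varepsilon)b^{-s}$, and let $W$ be $1$ or one of the $\cos\alpha_j$. For every measurable $h$ with $|h|\le1$,

$$\big|E[Wh(Y_0,Y_1,Y_2,\dots)]-E[Wh(Y_0^*,Y_1,Y_2,\dots)]\big|\le Cs^{-4b}.$$

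*Proof:* We may assume $\sigma<\eta$. Take $\ell=\lceil L\log s\rceil$, where the constant $L$ is chosen at the end. Given $\alpha^{(\ell)}$, the sequence $(Y_n)_{n\ge\ell}$ is independent of $(W,Y_0,Y_0^*,Y_1,\dots,Y_{\ell-1})$.

Write $X=(X_0,\dots,X_{\ell-1})$, and define the random signed measure $\mu=E[W1_{\{X\in\cdot\}}\mid\alpha^{(\ell)}]$. Its variation is dominated by the conditional law of $X$. Let $\nu$ be the $N(0,\sigma^2I_\ell)$ density, and let $\mathcal K$ be convolution with the extra noise in the first coordinate. It suffices to bound $E\|(1-\mathcal K)(\mu*\nu)\|_1$.

Put $T=b^{s/4}$. Let $\mathcal V$ be convolution in the first coordinate with $TV_1(Ty)$, where $V_1$ is a fixed Schwartz function with $0\le\hat V_1\le1$ and $\hat V_1=1$ on $[-1,1]$. The operator $(1-\mathcal K)\mathcal V$ has $L^1$ norm at most $CT\eta=Cb^{-s/4}$. So it suffices to bound $E\|(1-\mathcal V)(\mu*\nu)\|_1$.

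Choose $\delta\in(0,1/2)$ with $e^\delta<1+\varepsilon$, and set

$$\nu_0(u)=\nu(u)1_{\{|u|^2\ge(1-\delta)\ell\sigma^2\}},\qquad\mathcal B=\{y:|y|^2\le(1+\delta)\ell\}.$$

Replacing $\nu$ by $\nu_0$ costs $Ce^{-c\ell}$, by the lower tail of the chi-square law.

*Outside $\mathcal B$.* Given $\alpha^{(n+1)}$, the variable $X_n$ is a sum of independent centered terms bounded by $|a_j|$, so it is uniformly sub-Gaussian. Its conditional variance is $1$ if $b\ge4$, and $1+\frac12\sum_ja_j^2\cos b^{n+1}\alpha_j$ if $b=2$. This exceeds $1+\delta/4$ with probability at most $e^{-cs}$. Bernstein's inequality for the reverse martingale differences $X_n^2-E[X_n^2\mid\alpha^{(n+1)}]$ then gives

$$\Pr[|X|^2>(1+\delta/2)\ell]\le Ce^{-c\ell}.$$

The kernels of $\nu$ and $\mathcal V$ have mass at most $Ce^{-cs}$ at distance more than $1/2$ from the origin. Hence the expected $L^1$ norm outside $\mathcal B$ is at most $Ce^{-c\ell}$.

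*Inside $\mathcal B$.* The transform $\hat\mu(t)$ is a product of $s$ independent factors. If $|t_0|\ge T$, then

$$C^\ell|a_jt_0|^{-1/(2\ell)}\le e^{C\ell-cs/\ell}\le b^{-\ell}/s.$$

Lemma 2.2 therefore gives $E|\hat\mu(t)|^2\le e\,b^{-s\ell}$ for all such $t$. Furthermore,

$$\|\nu_0\|_2^2\le\sup\nu_0\le(2\pi\sigma^2)^{-\ell/2}e^{-(1-\delta)\ell/2},\qquad|\mathcal B|\le(2\pi e(1+\delta))^{\ell/2}.$$

By Cauchy–Schwarz and Plancherel,

$$\big(E\|1_{\mathcal B}(1-\mathcal V)(\mu*\nu_0)\|_1\big)^2\le e\,b^{-s\ell}\,|\mathcal B|\,\|\nu_0\|_2^2\le e\Big(\frac{e^\delta b^{-s}}\sigma\Big)^\ell\le Ce^{-c\ell}.$$

The rates $c$ in these bounds do not depend on $L$, so a large $L$ finishes the proof. ∎

Write $\beta=\alpha^{(1)}$ and $U_r=\sum_ja_j^r\cos\beta_j$ for $r\in\mathcal E$. Note that $\sum_j|a_j|^r\le2$. The next lemma shows that the state affects the next measurement mainly through the $U_r$.

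*Lemma 3.4:* If $\eta\le\sigma\le1$, the conditional density of $Y_0$ given $\beta$ is

$$p_\beta=q+\sum_{r\in\mathcal E}w_rU_rq^{(r)}+g_\beta,\qquad\text{with}\quad E\int_{|y|\le R}g_\beta^2/q\le Cs^{2-2b}.$$

*Proof:* For complex $|t|\le2\rho$ we have $\hat p_\beta=\hat q\prod_j(1+\psi_j)$, where the $\psi_j=\psi(a_jt,\beta_j)$ are independent and centered. Also

$$V:=\sum_jE|\psi_j|^2\le C|t|^{2b}s^{1-b}\le C.$$

By orthogonality, $\prod_j(1+\psi_j)-1-\sum_j\psi_j$ has mean square at most $e^V-1-V\le C|t|^{4b}s^{2-2b}$. The remainders in (5) are independent and centered, so their sum has mean square at most $C|t|^{4b}s^{1-2b}$.

By (8), $g_\beta$ satisfies the first hypothesis of Lemma 2.3 with $B=Cs^{1-b}$ and $m=2b$. For real $t$ we have $E|\hat p_\beta|^2=e^{-\sigma^2t^2}\prod_jA(a_jt)$, so (6) and (7) give the second hypothesis. ∎

The $U_r$ are hidden from the observer. The last lemma bounds their visible part, and this is where $\Lambda$ appears.

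*Lemma 3.5:* If $\eta\le\sigma\le1$ and $r\in\mathcal E$, then $E\big(E[U_r\mid Y_1,\alpha^{(2)}]\big)^2\le C\Lambda$.

*Proof:* By stationarity, we may consider $Z=\sum_ja_j^r\cos\alpha_j$ given $(Y_0,\beta)$. Let $\kappa_\beta$ be the density of the signed measure $E[Z1_{\{Y_0\in\cdot\}}\mid\beta]$. Then $|\kappa_\beta|\le2p_\beta$, and we must bound $E\int\kappa_\beta^2/p_\beta$. We have

$$\mathrm i\hat\kappa_\beta(t)=e^{-\sigma^2t^2/2}\sum_ja_j^r\,\partial_z\chi(a_jt,\beta_j)\prod_{l\ne j}\chi(a_lt,\beta_l).$$

For $|t|\le2\rho$, with $\psi_j'=\partial_z\psi(a_jt,\beta_j)$, this becomes

$$\frac{\mathrm i\hat\kappa_\beta}{\hat q}=\Big(\sum_ja_j^r\frac{J_0'}{J_0}(a_jt)\Big)\prod_l(1+\psi_l)+\sum_ja_j^r\psi_j'\prod_{l\ne j}(1+\psi_l).$$

The function $J_0'/J_0$ is odd. The first bracket is therefore a linear combination of the terms $S_{r+k}t^k$, with $k$ odd and $r+k<2b$, plus a remainder $O(|t|^{2b+1-r}\sum_j|a_j|^{2b+1})$. By (3) and (4), its modulus is at most $C\sqrt\Lambda(1+|t|)^{2b}$. The product that multiplies it has mean square at most $e^V\le C$.

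Expanding the square and using independence, the second term has mean square at most

$$C\sum_ja_j^{2r}E|\psi_j'|^2+C\Big(\sum_j|a_j|^rE|\psi_j\psi_j'|\Big)^2\le C(1+|t|)^{4b}s^{2-2b}.$$

For real $z$ we have $|\partial_z\chi|\le1$, so (6) controls the high frequencies of $\kappa_\beta$. Lemma 2.3 gives $E\int_{|y|\le R}\kappa_\beta^2/q\le C\Lambda$. This handles the points of $[-R,R]$ where $p_\beta\ge q/2$.

Elsewhere we use $\kappa_\beta^2/p_\beta\le4p_\beta$. The region $|y|>R$ contributes at most $Ce^{-cR^2}$. By Hoeffding's inequality and $\sum_ja_j^{2r}\le Cs^{1-r}$, outside an event of probability $Ce^{-c\sqrt s}$ every $U_r$ is at most a small constant times $R^{-r}$ in modulus. By (9), we then have $|\sum_rw_rU_rq^{(r)}|\le q/4$ on $[-R,R]$. In that case $p_\beta<q/2$ forces $|g_\beta|\ge q/4$, and hence $p_\beta\le16g_\beta^2/q$. Lemma 3.4 and (4) finish the proof. ∎

*Proof for Theorem 3.1:* By (4), we may assume that $s$ is large. We first bound a mutual information in the free model, then sum over the rows. Let $\mathcal G$ be the $\sigma$-field generated by $Y_1,Y_2,\dots$.

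1) **The visible part of the state.** Write $E[U_r\mid\mathcal G]=h(Y_1,Y_2,\dots)$ with $|h|\le2$. Then $Eh^2=E[2U_rh-h^2]$. By Lemma 3.3, shifted by one time step, we may replace $Y_1$ by $Y_1^*$ on the right at a cost of $Cs^{-4b}$. The resulting expression is at most

$$E\big(E[U_r\mid Y_1^*,Y_2,\dots]\big)^2\le E\big(E[U_r\mid Y_1^*,\alpha^{(2)}]\big)^2,$$

because $(Y_n)_{n\ge2}$ is independent of $(U_r,Y_1^*)$ given $\alpha^{(2)}$. Lemma 3.5 at noise level $\sigma_*$ yields

$$E\big(E[U_r\mid\mathcal G]\big)^2\le C\Lambda.\tag{11}$$

2) **Mutual information.** Let $p$ and $p^*$ be the conditional densities of $Y_0$ and $Y_0^*$ given $\mathcal G$, and let $q^*$ be the density of $Y_0^*$. Write $p-q=\Delta_1+\Delta_2$ with $\Delta_1=p^*-q^*$. Lemma 3.3 with $W=1$ gives $E\|\Delta_2\|_1\le Cs^{-4b}$.

Given $\beta$, the variable $Y_0^*$ is independent of $\mathcal G$. So $p^*$ is the conditional expectation, given $\mathcal G$, of the expansion in Lemma 3.4 at level $\sigma_*$. By (9), $q$ and $q^*$ are comparable on $[-R,R]$. Jensen's inequality, (9) and (11) give

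$$E\int_{|y|\le R}\Delta_1^2/q\le C\Lambda.$$

The mutual information is $I(Y_0;\mathcal G)=E\int qF(p/q)$, where

$$F(x)=x\log x-x+1\le\min\{(x-1)^2,\ |x-1|(1+\log_+x)\}.$$

Since $p\le1/\sigma\le b^s$, we have $\log_+(p/q)\le Cs$ on $[-R,R]$. Use the first bound on $F$ where $|\Delta_1|\ge|\Delta_2|$ and the second elsewhere. This gives

$$qF(p/q)\le4\Delta_1^2/q+Cs|\Delta_2|\qquad(|y|\le R).$$

For $|y|>R$ we have

$$E[qF(p/q)]\le q\,(Cs+\log_+(1/q))\le Csq+2\sqrt q.$$

By Cauchy–Schwarz with weight $1+y^2$ and the sub-Gaussian tails of $q$, this integrates to at most $Ce^{-cR^2}$. Hence $I(Y_0;\mathcal G)\le C\Lambda$.

3) **Summation.** All marginals of $P'$ equal $q$, so the chain rule gives

$$\mathrm{KL}(P'\|Q)=\sum_{n<M}I(Y_n;Y_{n+1},\dots,Y_{M-1})\le CM\Lambda.\tag{12}$$

Pinsker's inequality bounds the distance from $P'$ to $Q$ by $C\sqrt{M\Lambda}$. Since $M\ge2s$, Lemma 2.1 adds at most $C\sqrt s\,b^{-s}\le C\sqrt\Lambda$. ∎

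## IV. DETECTING THE CHAOTIC MATRIX

*Theorem 4.1:* In the setting of Definition 1.1, the following hold for every support.

(a) $D\ge1-C/(M\Lambda)$.

(b) If $s\ge C$, $M\ge Cs$ and $\sigma\le(1-\varepsilon)2^{-sdM/(M-s)}$, then $D\ge1-Ce^{-cM}$.

*Remark 4.2:* For separated signals, Theorems 3.1 and 4.1 give two sharp thresholds.

If $\sigma\ge(1+\varepsilon)2^{-sd}$, the critical number of measurements has order $1/\Lambda$. For nonzero entries $\pm1$ it is as follows.

| Signs | Critical order of $M$ |
|---|---|
| all equal | $s^{2^d-1}$ |
| $\lvert\sum_jv_j\rvert\asymp\sqrt s$, typical of the random signs in [14] | $s^{2^d}$ |
| $\sum_jv_j=0$ | $s^{2^{d+1}-2}$ |

If $s\to\infty$, $M\Lambda\to0$ and $M/s\to\infty$, the critical precision is $\log_2(1/\sigma)=(1+o(1))sd$ bits. If moreover $M/s^2\to\infty$, which these conditions allow for every $d\ge2$, the critical noise level is $(1+o(1))2^{-sd}$. At this level the Gaussian capacity $\frac12\log_2(1+\sigma^{-2})$ matches the entropy rate $sd$ of the active orbits.

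*Proof for Theorem 4.1:*

1) **A polynomial test.** For (a) we may take $\sigma=1$ and $M$ large. Choose an index $r$ in (3) with $S_r^2\ge\Lambda/b$. Define polynomials $H_k$ by

$$e^{uy}/Ee^{uY_0}=\sum_kH_k(y)u^k.$$

For $1\le k\le b$ they have bounded coefficients and mean zero under $q$. Put

$$G_n=\begin{cases}H_b(Y_n)H_{r-b}(Y_{n+1}),&r\text{ odd},\\H_b(Y_n)H_{b-1}(Y_{n+1})H_1(Y_{n+2}),&r=2b.\end{cases}$$

Under $Q$ we have $EG_n=0$. In the free model, $EG_n$ is the coefficient of $u_0^bu_1^{r-b}$, respectively $u_0^bu_1^{b-1}u_2$, in $\prod_j\Theta(a_ju_0,a_ju_1,a_ju_2)$. Here, with modified Bessel functions $I_k$,

$$\Theta(u_0,u_1,u_2)=\frac{Ee^{u_0\cos\alpha+u_1\cos b\alpha+u_2\cos b^2\alpha}}{I_0(u_0)I_0(u_1)I_0(u_2)}.$$

Condition on $b\alpha$ and work modulo $u_0^{b+1}$, $u_1^b$ and $u_2^2$. This gives

$$\Theta\equiv1+\frac{2(u_0/2)^b}{b!}\left(\frac{I_1(u_1)}{I_0(u_1)}+\frac{u_2(u_1/2)^{b-1}}{2(b-1)!}\right).$$

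We have $I_1(u)/I_0(u)=\sum_k2u/(u^2+\zeta_k^2)$, where the $\zeta_k$ are the positive zeros of $J_0$. So all odd Taylor coefficients of this ratio are nonzero. Cross terms in the product over $j$ are divisible by $u_0^{2b}$. Hence $EG_n=c_rS_r$, with $c_r\ne0$ depending only on $b$ and $r$.

For $n\ge3$, resample all digits of the $\alpha_j$ after the first $n$. This turns $G_0$ into a copy independent of $G_n$. Each of $Y_0,Y_1,Y_2$ changes by a sum of independent centered terms bounded by $C|a_j|b^{-n}$, which has $L^4$ norm at most $Cb^{-n}$. Thus $|\mathrm{Cov}(G_0,G_n)|\le Cb^{-n}$.

The average of $G_n$ over $0\le n\le M/2-3$ therefore has variance at most $C/M$ under both $P'$ and $Q$. By Chebyshev's inequality, thresholding it at $c_rS_r/2$ distinguishes these laws with total error at most $C/(M\Lambda)$. The second part of Lemma 2.1 transfers the test to $P$, with an error of no larger order.

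2) **A volume test.** For (b) we may take $\sigma=(1-\varepsilon)b^{-sM/(M-s)}$. Put $\delta=\varepsilon/10$. Truncate each active angle after $M+k$ digits, where $k=\lceil\log_b(C/\sigma)\rceil$. For a suitable $C$, the noiseless vector moves by at most $\delta\sigma\sqrt M$, and it now takes at most $b^{sM}(C/\sigma)^s$ values.

Let $\mathcal U$ be the union of the balls of radius $(1+2\delta)\sigma\sqrt M$ around these values. Then $P(\mathcal U)\ge1-e^{-cM}$, and

$$|\mathcal U|\le b^{sM}(C/\sigma)^s\big(\sqrt{2\pi e}\,e^{2\delta}\sigma\big)^M.$$

Choose $R_0$ so that $\phi(y)=\min(y^2,R_0^2)$ has standard Gaussian mean at least $1-\delta$. For large $s$, (10) gives $\int\phi q\ge1-2\delta$ and $q\le e^\delta(2\pi)^{-1/2}e^{-\phi/2}$ everywhere. By Hoeffding's inequality, $\sum_n\phi(Y_n)\ge(1-3\delta)M$ with $Q$-probability at least $1-e^{-cM}$. On this event the density of $Q$ is at most $(2\pi e)^{-M/2}e^{3\delta M}$. Therefore

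$$Q(\mathcal U)\le e^{-cM}+C^se^{5\delta M}(1-\varepsilon)^{M-s}.$$

This is at most $2e^{-cM}$ once $M/s$ exceeds a constant. ∎

## V. ADJACENT ENTRIES AND SECRECY

The end of column $j$ shares digits with the start of column $j+1$, which is why Theorem 3.1 assumes separation. A uniformly random support is separated with high probability when $s^2=o(N)$. To cover denser supports, call an index of the support *isolated* if neither neighbour is in the support.

*Theorem 5.1:* In the setting of Definition 1.1, suppose that the support has $s_0\ge\varepsilon s$ isolated indices and that $(1+\varepsilon)2^{-s_0d}\le\sigma\le1$. Then

$$D\le C\sqrt{Ms^{1-b}}+Cs^{-1/3}.$$

*Remark 5.2:* For a uniformly random support with $s\to\infty$ and $s/N\to\gamma<1$, the ratio $s_0/s$ tends in probability to $(1-\gamma)^2$. So when $s=o(N)$, $M/s\to\infty$ and $M=o(s^{b-1})$, the critical precision is again $(1+o(1))sd$ bits.

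*Proof for Theorem 5.1:* We may assume that $s$ is large, $M\le s^{b-1}$ and $\sigma=(1+\varepsilon)b^{-s_0}$. By (12) and (4), it suffices to compare $P$ with $P'$.

1) **Smoothing by the isolated columns.** Split the support into maximal runs of consecutive indices. In each run, replace by fresh digits those beyond the first $2M$ digits of its last column. As in Lemma 2.1, this makes the runs independent at a cost of $C\sqrt s\,b^{-s}$.

The isolated columns carry a fraction at least $c$ of the energy. After rescaling, (12) shows that their contribution plus the noise is within $C\sqrt{Ms^{1-b}}$ of a vector $Z$ with i.i.d. coordinates. Make this replacement in both models.

Let $X'$ be the contribution of the remaining columns, which is independent of $Z$. For $|h|\le1$ put $F(x)=Eh(x+Z)$. By (10), all partial derivatives of $F$ of order at most three are bounded by $C$. It remains to compare $EF(X')$ in the two models.

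2) **Removing the links.** We use Lindeberg's replacement method. Truncate the angle of every entry to its first $k=\lceil C\log s\rceil$ digits. This changes $F(X')$ by at most $CM\sqrt s\,b^{-k}\le C/s$. The two models now differ only in the following way. When $j$ and $j+1$ are both active, the $k-1$ digits following those of column $j$ are either shared with column $j+1$ or fresh.

Remove these links one at a time. For a given link, condition on all digits except the last $k$ of column $j$, the first $k$ of column $j+1$, and the fresh ones. At most $3k$ entries remain random, and their contribution to $X'$ has $\ell_1$ norm at most $Ck/\sqrt s$. Each of the two columns has the same conditional law with or without the link.

The two columns are also conditionally uncorrelated in both cases. Without the link they are independent. With the link, each of the last $k$ entries of column $j$ has mean zero given all later digits, while its earlier entries do not involve the digits of column $j+1$.

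The first two conditional moments therefore agree, and Taylor's formula bounds the change in $EF(X')$ by $C(k/\sqrt s)^3$. There are at most $s$ links, so the total change is at most $Ck^3/\sqrt s\le Cs^{-1/3}$. ∎

These bounds also show when an observer without $z_0$ learns nothing beyond the signal energy, which was normalized in (2).

*Corollary 5.3:* Fix $d\ge2$, and let $s\to\infty$ with $M=o(s^2)$. Under the hypotheses of Theorem 3.1 or Theorem 5.1, the total variation distance between $P$ and $N(0,(1+\sigma^2)I_M)$ tends to $0$. Under those of Theorem 4.1(b), it tends to $1$.

*Proof:* Since $b\ge4$, either upper bound gives $D\to0$. By (9) and the tail bounds, $\int(\sqrt q-\sqrt\varphi)^2\le Cs^{-2}$. Squared Hellinger distance is subadditive over products, so $Q$ is within $C\sqrt M/s$ of the Gaussian law. For the converse, the volume test applies unchanged with $\varphi$ in place of $q$. ∎

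## VI. CONCLUSION

For separated signals of bounded dynamic range, we have identified the two limits on treating the Logistic matrix as i.i.d. in one measurement vector. The number of measurements must stay below order $1/\Lambda$. When $M/s$ is large, their precision must stay below about $sd$ bits. With $d=1$, a positive signal exposes the dependence as soon as $M/s\to\infty$. With $d=2$, every such signal hides it when $M=o(s^3)$ and $\sigma\ge(1+\varepsilon)4^{-s}$.

The results assume a random real initial state and make no claim about short keys or reuse of the matrix. Their constants depend on $d$ and have not been computed. The exact precision threshold remains open when $M=O(s)$, or when a fixed fraction of the support is not isolated.
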